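\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\DMRC}{\mathcal{DMRC}}
\newcommand{\ENP}{\mathcal{E}^{\mathcal{NP}}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{A Superconstant Round Lower Bound for Linear-Memory MapReduce on a Language in $\ENP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MapReduce simulates circuits efficiently, and this is a major obstacle to proving round lower bounds for it. We prove a superconstant bound for linear total memory that places no restriction on what the machines compute. We exhibit a language in $\ENP$ that, on inputs packed into $N$ words, requires $\Omega(\sqrt{\log N}/\log\log N)$ rounds for infinitely many $N$ when the total memory is $O(N)$ words and the local memory is $O(N^{1-\varepsilon})$ words. The bound holds for nonuniform programs that are deterministic or have polynomially small error. It also holds in the congested clique when the bandwidth is proportional to the length of an edge label.

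The proof turns a program into a tensor network and evaluates a network with $W$ wires and small nodes in time $2^{O(W\log\log W/\sqrt{\log W})}$. This algorithm contradicts the Exponential Time Hypothesis. We prove it in full by elementary means, but claim no priority for it in view of recent preprints on circuit lower bounds. Finally, if some function whose graph is in $\NC^1$ takes circuits of exponential size to invert, then the same lower bound holds for deterministic programs and a language in $\NC^1$.
\end{abstract}

\section{Introduction}
The main cost of a MapReduce computation is its number of rounds. Many problems are believed to need more than a constant number, but proofs have relied on conjectures, on restrictions of the algorithm, or on counting. In this paper, we obtain a lower bound in a different way, by analyzing a given MapReduce program much faster than exhaustive search does.

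We begin with the background, the related work, and our contribution. Section~\ref{sec:prelim} defines the models and states the two results from complexity theory that we use. Section~\ref{sec:main} contains all proofs, and Section~\ref{sec:concl} discusses what remains open.

\subsection{Background and Motivation}
In the model of Karloff, Suri, and Vassilvitskii~\cite{KSV}, an input of size $N$ is processed with local memory $O(N^{1-\varepsilon})$ and total memory $O(N^{2-2\varepsilon})$. The class $\DMRC^i$ consists of the problems solved deterministically in $O(\log^iN)$ rounds. Frei and Wada~\cite{FW} proved $\NC^{i+1}\subseteq\DMRC^i$, where $N$ includes the description of the simulated circuit. For $\NC^1$ their simulation works even at $\varepsilon=1/2$, where the total memory is linear. They proposed the reverse direction as the next step: what limits does a small number of rounds impose in terms of classical computation?

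The difficulty is that one machine may apply a very complicated function to $N^{1-\varepsilon}$ words and pass on just as many. After a few rounds, every stored bit can depend on the whole input. Two-party communication arguments do not help, since a single round may move the entire input across any cut. A superconstant round bound must show that the machines have to exchange more bits than the input contains.

\subsection{Related Work}\label{sec:related}
The known results on round lower bounds fall into three groups.
\begin{enumerate}
\item Roughgarden, Vassilvitskii, and Wang~\cite{RVW} prove bounds of the form $\Omega(\log_SN)$ for local memory $S$. These are constant for $S=N^{1-\varepsilon}$. They also show that, with polynomially many machines, a superconstant bound for a problem in $\mathcal P$ would separate $\NC^1$ from $\mathcal P$. Drucker, Kuhn, and Oshman~\cite{DKO} show that slightly superconstant explicit bounds for the congested clique imply circuit lower bounds.
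\item Counting shows that hard functions exist~\cite{DKO,KS}. One can be found in the class $\mathcal S_2\mathcal E\supseteq\ENP$, because that class requires circuits of nearly maximal size~\cite{Li}. Such circuit bounds are not known for $\ENP$.
\item Other bounds restrict the messages~\cite{BKS}, restrict the local computation~\cite{FKLRT}, use a random oracle~\cite{CHS}, or assume a conjecture about connectivity~\cite{NS}.
\end{enumerate}

The closest result concerns circuits. Assuming results of a preprint by Anthropic, Tomar~\cite[Theorem~8.1]{T} shows that a language in $\ENP$ needs $\Omega(n\sqrt{\log n})$ wires, for infinitely many $n$, in circuits whose gates compute arbitrary Boolean functions of fan-in $n^{1-\varepsilon}$. He credits Bhattacharjee with earlier bounds of the same order for more gate types, and an OpenAI preprint with the construction that he follows. This statement does not give a round bound. A machine that reads and writes $s$ bits amounts to $s^2$ wires between such gates, so one round already exceeds the bound.

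We know those preprints only through Tomar's account. The form of their bounds, and his description of a Euclidean pricing of wires, led us to our counting algorithm (Theorem~\ref{thm:count}). They may well contain it or a stronger version. Together with the sparsification lemma~\cite{IPZ}, the algorithm solves 3-SAT in time $2^{o(n)}$, contrary to the Exponential Time Hypothesis. We claim priority neither for the algorithm nor for this consequence, and we use no result of those preprints.

Several ideas in the proofs are older. Interpolating on the typical values of a binomial distribution is the device behind the non-rigidity theorem of Alman and Williams~\cite{AW}. Lemma~\ref{lem:uncross} is also related to the splitting argument of Croot, Lev, and Pach~\cite{CLP} and to Hrube\v s's sum-of-squares formulas~\cite{H}. Passing from squares to cubes with a quadratic potential follows Enflo~\cite{E}. Deriving a lower bound from an algorithm is Williams's method~\cite{W}.

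\subsection{Contribution}
Let $\lambda(n)=\sqrt{\log n}/\log\log n$. We construct a language $L\in\ENP$ with the following property. Every MapReduce program for $L$ with $R$ rounds, total memory $M$, local memory $O(N^{1-\varepsilon})$, and polynomially small error satisfies
\[
R\cdot M=\Omega(N\lambda(N))
\]
for infinitely many $N$, where the input is packed into $N$ words (Theorem~\ref{thm:mr}). Keys, messages, routing, and local computations are arbitrary and may be nonuniform. The same language needs $\Omega(\lambda(v))$ rounds, for infinitely many $v$, in the congested clique on $v$ vertices if the bandwidth is proportional to the length of an edge label (Corollary~\ref{cor:clique}). To our knowledge, these are the first superconstant bounds in either model, with unrestricted local computation, for a language in $\ENP$.

We do not obtain an unconditional bound for a problem in $\mathcal P$. We do obtain a conditional one from an assumption about ordinary circuits (Theorem~\ref{thm:nc}). If some function with a graph in $\NC^1$ is exponentially hard to invert, then $\NC^1\subseteq\DMRC^0$ fails at $\varepsilon=1/2$ once $N$ counts only the packed input. Under this assumption, Frei and Wada's convention of counting the circuit is essential.

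\section{Preliminaries}\label{sec:prelim}
Logarithms are binary, $[i]=\{0,\dots,i-1\}$, and $\ind{\cdot}$ is the indicator of a condition. The class $\ENP$ consists of the languages decidable in time $2^{O(n)}$ with an $\mathcal{NP}$ oracle.

\subsection{Protocols, Constraints, and Networks}
In a \emph{protocol} on $n$ input bits, each input bit is held by one player, and a fixed schedule lists pairs of a sender and a receiver. At each step the sender transmits one bit. This bit is an arbitrary function of the sender's input bits and of the bits it has received so far. The last transmitted bit is the output. The \emph{cost} is $n$ plus the number of transmitted bits. The \emph{load} is the largest total number of bits that one player holds, sends, or receives. In a randomized protocol, the functions are drawn from an arbitrary joint distribution.

A \emph{constraint system} is a list of constraints on Boolean variables, each given by its truth table, in which every variable occurs. Its \emph{size} is the sum of the arities of the constraints.

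Every deterministic protocol has an associated constraint system. The variables are the input bits and the transmitted bits. Each player contributes one constraint, stating that all bits it sends have their prescribed values. By induction along the schedule, every input extends to exactly one solution. The size is at most twice the cost, and every arity is at most the load.

A \emph{network} $\mathcal N$ over a field $\F$ has $K$ nodes. Any two distinct nodes $u,v$ share $w_{uv}\ge0$ Boolean variables, called \emph{wires}. Each node $u$ has a table $f_u$ that maps the assignments of its wires to $\F$. The \emph{value} $\val(\mathcal N)$ is the sum of $\prod_uf_u$ over all assignments of all wires. For $K=2^d$ with $d\ge1$, we define
\[
Q(\mathcal N)=K^2\sum_{\{u,v\}}w_{uv}^2
\qquad\text{and}\qquad
\mu(\mathcal N)=\sqrt{Q(\mathcal N)/d}.
\]
By the Cauchy--Schwarz inequality, there are at most $\sqrt Q$ wires in total, and each node has at most $\sqrt{Q/K}\le\mu$ wires.

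\subsection{The MapReduce Model}
An input $x\in\{0,1\}^n$ is cut into $N=\lceil n/\lceil\log n\rceil\rceil$ \emph{words} of $\lceil\log n\rceil$ bits. It is presented as the key-value pairs $\langle i;\,i\text{th word}\rangle$. This packing matters for our results: $O(N)$ words are $O(n)$ bits. Keys and values are arbitrary strings. Pairs are stored in a self-delimiting form, and each occupies at least one word.

A round has three steps. The map step replaces each pair by a multiset of pairs. The shuffle step groups the pairs by key. The reduce step replaces each group by a multiset of pairs. One application of a map or reduce function is a \emph{call}. The program accepts if $\langle0;1\rangle$ is among the final pairs.

A program has \emph{local memory} $S$ if the input and output of each call together occupy at most $S$ words. It has \emph{total memory} $M\ge N$ if the pairs present before and after each step occupy at most $M$ words. The map and reduce functions are otherwise arbitrary. They may depend on $n$, on the round, and on shared or private random bits. The program has \emph{polynomially small error} if, for some constant $a>0$ and every input of large length $n$, it respects its memory bounds and answers correctly with probability at least $1-n^{-a}$.

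The class $\DMRC^0$ at $\varepsilon=1/2$ corresponds to deterministic programs with polynomial-time calls, $O(1)$ rounds, $S=O(\sqrt N)$, and $M=O(N)$.

\subsection{Two Results on Nondeterministic Time}
\begin{theorem}[\v Z\'ak~\cite{Z}]\label{thm:zak}
There is a language $U\subseteq\{1\}^*$ in $\NTIME(2^\nu)\setminus\NTIME(2^{\nu/2})$, where $\nu$ denotes the input length.
\end{theorem}

\begin{theorem}[Ben-Sasson and Viola~\cite{BV}]\label{thm:pcp}
Let $U\subseteq\{1\}^*$ be in $\NTIME(2^\nu)$. Given $1^\nu$ with $\nu\ge2$, one can compute in polynomial time a number $r\le\nu+O(\log\nu)$, maps $q_1,\dots,q_t\colon\{0,1\}^r\to\{0,1\}^r$, and a 3-CNF formula $F$ on $t$ variables with the following properties.
\begin{enumerate}
\item Each output bit of each $q_i$ is a constant, an input bit, or a negated input bit.
\item If $1^\nu\in U$, then some $\pi\colon\{0,1\}^r\to\{0,1\}$ satisfies $F(\pi(q_1(z)),\dots,\pi(q_t(z)))$ for all $z\in\{0,1\}^r$.
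\item If $1^\nu\notin U$, then every $\pi$ satisfies it for at most half of all $z$.
\end{enumerate}
\end{theorem}

\section{Bounding MapReduce Computations by Counting}\label{sec:main}
Section~\ref{sec:tool} decomposes two crossing bundles of wires. Section~\ref{sec:count} uses this decomposition to count the solutions of a constraint system. Section~\ref{sec:sim} turns MapReduce programs into protocols, and Sections~\ref{sec:lb} and~\ref{sec:nc} derive the lower bounds.

\subsection{A Technical Tool}\label{sec:tool}
Arrange four strings from $\{0,1\}^m$ in a square,
\[
\begin{matrix}x&y\\x'&y'\end{matrix}
\]
and let $X$ be a field-valued function of them. Its \emph{rank across the rows} is the rank of the matrix indexed by $(x,y)$ and $(x',y')$. Its \emph{rank across the columns} is the rank of the matrix indexed by $(x,x')$ and $(y,y')$. Two bundles along the diagonals give the function $\ind{x=y'}\ind{y=x'}$, for which both ranks equal $4^m$. We split it into terms that trade one rank against the other.

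\begin{lemma}\label{lem:uncross}
Let $m\ge1$ and let $p>m$ be an odd prime. Over $\F_p$ we have
\[
\ind{x=y'}\ind{y=x'}=\sum_{k=0}^mX_k(x,y,x',y'),
\]
where the tables of the $X_k$ are computable with $2^{O(m)}$ field operations and
\begin{enumerate}
\item the rank of $X_k$ across the columns is at most $2^{2m+1-k^2/(2m)}$;
\item the rank of $X_k$ across the rows is at most $2^{k\log d+6m/d}$, for every $d\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
As a matrix indexed by $(x,x')$ and $(y,y')$, the left side is the operator that swaps two $m$-bit registers. It equals $\Pi_1\cdots\Pi_m$, where $\Pi_i$ swaps the $i$th bits. On the four-dimensional space of these two bits, $\Pi_i$ has the eigenvalue $1$ three times and the eigenvalue $-1$ once. Hence
\[
Z=\sum_{i=1}^m\frac{I-\Pi_i}{2}
\]
is diagonalizable, and its eigenvalue $z\in\{0,\dots,m\}$ has multiplicity $\binom mz3^{m-z}$. On the corresponding eigenspace, the swap acts as $(-1)^z$.

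List $0,\dots,m$ as $z_0,\dots,z_m$ in order of nondecreasing distance from $m/4$. These numbers are distinct modulo $p$. Newton interpolation therefore gives $c_0,\dots,c_m\in\F_p$ with $(-1)^z=\sum_kc_k\prod_{i<k}(z-z_i)$ for all $z\in\{0,\dots,m\}$. The operators
\[
X_k=c_k\prod_{i<k}(Z-z_iI)
\]
thus sum to the swap.

The operator $X_k$ vanishes on the eigenspaces of $z_0,\dots,z_{k-1}$. Since $z_0,\dots,z_k$ are distinct integers, $|z_k-m/4|\ge k/2$. Let $Y$ be binomially distributed with parameters $m$ and $1/4$. By Hoeffding's inequality, the rank of $X_k$ across the columns is at most
\[
4^m\Pr\bigl[\,|Y-m/4|\ge k/2\,\bigr]\le2\cdot4^me^{-k^2/(2m)}.
\]
This proves the first claim.

For the second, note that the $\Pi_i$ commute and $\Pi_i^2=I$. So $X_k$ is a linear combination of the products $\prod_{i\in J}\Pi_i$ with $|J|\le k$. Such a product is the function
\[
\prod_{i\notin J}\ind{x_i=y_i}\ind{x'_i=y'_i}\ \prod_{i\in J}\ind{x_i=y'_i}\ind{y_i=x'_i},
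\]
whose rank across the rows is $4^{|J|}$. The rank of $X_k$ across the rows is therefore at most
\[
\sum_{j\le k}\binom mj4^j\le d^k\Bigl(1+\frac4d\Bigr)^m\le2^{k\log d+6m/d}.\qedhere
\]
\end{proof}

\subsection{Counting the Solutions of a Constraint System}\label{sec:count}
We evaluate a network by repeatedly halving its number of nodes. One halving has the following outline.
\begin{enumerate}
\item We arrange the nodes in two rows and apply Lemma~\ref{lem:uncross} between any two columns.
\item In a term with large indices $k$, we merge each column into one node. This lowers the number of wires.
\item In a term with small indices $k$, the rows are only weakly connected. We enumerate what connects them and evaluate them separately.
\end{enumerate}
The choice between merging and separating is made anew for each term. No single cut of the original network needs to have small rank.

\begin{lemma}\label{lem:step}
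Let $\mathcal N$ be a network over $\F_p$ with $K=2^d$ nodes, where $d\ge2$. Let $\mu=\mu(\mathcal N)$, and let $p>\mu$ be an odd prime. Then $\val(\mathcal N)$ is a sum of at most $(\mu+1)^{K^2}$ terms, each of one of two kinds.
\begin{itemize}
\item A \emph{merge term} is the value of a network $\mathcal N'$ with $K/2$ nodes and $\mu(\mathcal N')\le\mu+K^2$.
\item A \emph{split term} is a sum of at most $2^{\mu(3+\log d)}$ products $\val(\mathcal N')\val(\mathcal N'')$, where both networks have $K/2$ nodes and $\mu(\mathcal N'),\mu(\mathcal N'')\le7\mu/8$.
\end{itemize}
Each of these networks can be constructed with $2^{O(\mu+K)}$ operations.
\end{lemma}

\begin{proof}
Write $Q=Q(\mathcal N)$. Name the nodes $(0,i)$ and $(1,i)$ for $i\in[K/2]$, and let $v_i$ be the number of wires inside column $i$. Between two columns $i<j$ there are four bundles. Let $h_{ij}$ and $h'_{ij}$ be the sizes of those in row $0$ and row $1$. Let $m_{ij}$ and $m_{ij}+e_{ij}$ be the sizes of the two diagonal ones, where $e_{ij}\ge0$. We drop the subscripts $ij$ from now on; sums of these quantities range over all $i<j$.

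Select $m$ wires from each diagonal, and give each endpoint its own copy of them. Call the copies $x$ at $(0,i)$, $y$ at $(0,j)$, $x'$ at $(1,i)$, and $y'$ at $(1,j)$. The value is unchanged if we include the factor $\ind{x=y'}\ind{y=x'}$ and sum over all copies. Since $m\le\mu<p$, we can expand each such factor by Lemma~\ref{lem:uncross}. This gives one term for every choice of indices $k=k_{ij}\in\{0,\dots,m_{ij}\}$, and hence at most $(\mu+1)^{K^2}$ terms. If $m=0$, there is nothing to expand, and we read both $k$ and $k^2/(2m)$ as $0$.

Fix one term and define
\begin{gather*}
\sigma=h+h'+2m+e,\qquad \Delta=\frac{k^2}{2m},\\
Q^\circ=\frac{K^2}4\sum(\sigma-\Delta)^2,\qquad C=\sum(k+e)+\sum_iv_i.
\end{gather*}
Here $Q^\circ$ measures the network after merging, and $C$ measures the connection between the rows. We claim that
\begin{equation}\label{eq:pyth}
Q^\circ+C^2\le Q.
\end{equation}
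From $0\le\Delta\le\sigma$ and $\sigma\ge2m$ we get $(\sigma-\Delta)^2\le\sigma^2-\sigma\Delta\le\sigma^2-k^2$. Any four numbers satisfy $(\sum_\alpha t_\alpha)^2=4\sum_\alpha t_\alpha^2-\sum_{\alpha<\beta}(t_\alpha-t_\beta)^2$, so
\[
\sigma^2\le4\bigl(h^2+h'^2+m^2+(m+e)^2\bigr)-e^2.
\]
Summing over all pairs of columns yields
\[
Q-Q^\circ\ge\frac{K^2}4\Bigl(\sum(k^2+e^2)+\sum_iv_i^2\Bigr).
\]
The quantity $C$ has $2\binom{K/2}2+K/2=K^2/4$ summands. By the Cauchy--Schwarz inequality, the right side is at least $C^2$. This proves~\eqref{eq:pyth}.

\emph{Case 1: $C\ge\mu$.} By the first part of Lemma~\ref{lem:uncross}, we can write each factor as
\[
X_k=\sum_\tau A(x,x',\tau)\,B(\tau,y,y'),
\]
where $\tau$ is a string of at most $2m-\Delta+2$ bits. Replace each column by one node. Its table is the product of the two old tables and of all factors $A$ and $B$ on its side, summed over its copies and over the wires inside the column. The bits of $\tau$ become wires between the columns $i$ and $j$.

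The resulting network $\mathcal N'$ has the term as its value, and its bundles have sizes at most $\sigma-\Delta+2$. The triangle inequality gives $\sqrt{Q(\mathcal N')}\le\sqrt{Q^\circ}+K^2$. By~\eqref{eq:pyth}, $Q^\circ\le Q-\mu^2=(d-1)\mu^2$. Hence $\mu(\mathcal N')\le\mu+K^2$.

\emph{Case 2: $C<\mu$.} By the second part of Lemma~\ref{lem:uncross}, we can write each factor as
\[
X_k=\sum_\tau A_\tau(x,y)\,B_\tau(x',y'),
\]
with at most $2^{k\log d+6m/d}$ values of $\tau$. Enumerate all indices $\tau$, all unselected diagonal wires, and all wires inside the columns. Since $\sum m\le\sqrt Q/2=\mu\sqrt d/2$, the logarithm of the number of choices is at most
\[
\sum\Bigl(k\log d+\frac{6m}d+e\Bigr)+\sum_iv_i\le C\log d+3\mu\le\mu(3+\log d).
\]

For a fixed choice, the two rows share no variable, so the remaining sum is a product of two sums. In row $0$, let the node $(0,i)$ absorb the factor $A_\tau(x,y)$ and sum over $x$. The string $y$ then forms $m$ wires between $(0,i)$ and $(0,j)$. This gives a network $\mathcal N'$ with bundles of size $h+m$. From $(h+m)^2\le\frac32(h^2+2m^2)$ we obtain $Q(\mathcal N')\le\frac38Q$. As $d\ge2$,
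\[
\mu(\mathcal N')^2\le\frac38\cdot\frac d{d-1}\,\mu^2\le\frac34\mu^2\le\Bigl(\frac{7\mu}8\Bigr)^2.
\]
Row $1$ is treated in the same way.

In both cases, Gaussian elimination finds the factorizations with $2^{O(m)}$ operations each. Every old node has at most $\mu$ wires. Each new table therefore involves $O(\mu+K)$ variables, including those summed over, and can be computed by enumeration.
\end{proof}

\begin{lemma}\label{lem:eval}
Let $\mathcal N$ be a network over $\F_p$ with $K=2^d$ nodes, where $d\ge2$. Let $\mu^*=\mu(\mathcal N)+2K^2$, and let $p>\mu^*$ be prime. Then $\val(\mathcal N)$ can be computed with $2^{O(\mu^*\log d+K^2\log\mu^*)}$ operations.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:step} recursively, and evaluate networks with two nodes by enumeration. Consider a path in the recursion tree. The squares of the node counts along it sum to less than $2K^2$. So the merge terms raise $\mu$ by less than $2K^2$ in total, and $\mu$ never exceeds $\mu^*$. A split term lowers the current $\mu$ by at least $\mu/8$. The values of $\mu$ at all splits on the path therefore sum to at most $8\mu^*$.

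Now descend the tree at random. At each level choose a term uniformly, and for a split term also choose a product and one of its two networks uniformly. Every vertex of the tree is reached with probability at least
\[
(\mu^*+1)^{-2K^2}\cdot2^{-d}\cdot2^{-8\mu^*(3+\log d)}.
\]
The reciprocal bounds the number of vertices on each of the $d$ levels. Each vertex takes $2^{O(\mu^*)}$ operations.
\end{proof}

It remains to turn a constraint system into a network whose wires are evenly spread.

\begin{theorem}\label{thm:count}
Fix $\varepsilon>0$. The solutions of a constraint system of size at most $W$ with arities at most $W^{1-\varepsilon}$ can be counted deterministically in time $2^{O(W/\lambda(W))}$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1/4$ and that $W$ is large. Let $d=\lfloor\varepsilon\log W\rfloor$ and $K=2^d$. Distribute the constraints among $K$ nodes, always choosing the node with the least total arity so far. Each node receives a total arity of at most $W/K+W^{1-\varepsilon}\le2W/K$.

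For each variable, link the nodes in which it occurs by a path of wires. The table of a node counts the assignments of its variables that satisfy its constraints and agree with its wires. Over the integers, the value of this network is the number of solutions. Each node has at most $4W/K$ wires.

Next, deal the wires of each bundle $\{u,v\}$ evenly to the $K$ nodes. A wire dealt to $z\notin\{u,v\}$ is replaced by a wire from $u$ to $z$ and one from $z$ to $v$, and the table of $z$ forces them to be equal. The other wires stay as they are. The value does not change. Of the wires originally at $u$, at most $4W/K^2+K$ are dealt to any given node. Every new bundle thus has size at most $8W/K^2+2K\le10W/K^2$. It follows that $Q\le50W^2$ and $\mu^*=O(W/\sqrt d)$. All tables can be computed in time $2^{O(W/K)}$.

Since $K^2\le\sqrt W$, Lemma~\ref{lem:eval} finds the value modulo a prime $p>\mu^*$ with $2^{O(W\log d/\sqrt d)}=2^{O(W/\lambda(W))}$ operations. The value lies between $0$ and $2^W$. We recover it by Chinese remaindering from the first $W+1$ primes above $\mu^*$.
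\end{proof}

\subsection{Simulating MapReduce by Protocols}\label{sec:sim}
A MapReduce program routes its pairs according to their keys, whereas a protocol has a fixed schedule. We close this gap at a constant factor in communication, using two-hop routing~\cite{VB} and regular sampling~\cite{SS}.

\begin{lemma}\label{lem:sim}
Fix $0<\varepsilon<1$. Consider a program with $R\ge1$ rounds, local memory $S=O(N^{1-\varepsilon})$, and total memory $M$, where $RM\le N\log N$. For large $n$, it can be simulated by a protocol with cost $O(nRM/N)$, load at most $n^{1-\varepsilon/5}$, and no greater error. The constant in the cost is absolute, and a deterministic program yields a deterministic protocol.
\end{lemma}

\begin{proof}
We use $P=\lceil N^{\varepsilon/4}\rceil$ players and let $B=M/P$. Both $P^2S$ and $P^3$ are $o(B)$. Between any two steps, each player will hold pairs of total size at most $3B$. We start by dividing the input words evenly. It suffices to describe runs that respect the memory bounds. In other runs, the players truncate what does not fit.

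\emph{Routing.} Suppose that every player $u$ has a string for every player $v$, and that each player sends and receives $O(B)$ words in total. Cut each string into $P$ pieces whose lengths differ by at most one bit, and send the $i$th piece through player $i$. In each hop, each ordered pair of players carries $O(B/P)$ words of data and $O(P)$ words that describe the lengths. Padding to a fixed length of $O(B/P)$ words gives a fixed schedule. In it, each player sends and receives $O(B)$ words. All communication below takes this form.

\emph{Shuffle step.} Each player sorts its pairs by key. It marks the key of every pair that contains a word whose position is divisible by $\lceil B/P\rceil$, and sends these $O(P)$ keys to everybody. The marks cut the ordered set of keys into $O(P^2)$ cells, namely the marked keys and the open intervals that they delimit.

An open interval contains at most $B/P$ words of each player, and hence at most $B$ words in total. A marked key has at most $S\le B$ words, because its pairs form the input of one call. Each player announces how many words it has in each cell. All players then compute the same greedy assignment of cells to players, with at most $M/P+B=2B$ words each, and route the pairs accordingly.

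\emph{Map and reduce steps.} The input of each call is now held by one player, who can determine the size of its output. Let the weight of a call be the size of its input plus that of its output. The weights are at most $S$ and sum to at most $2M$. Order the calls by player and then locally, and let each player announce its total weight. A call is routed to player $u\in[P]$ if the calls preceding it have a total weight in $[2Bu,2B(u+1))$. Each player receives a weight of at most $2B+S\le3B$ and executes these calls. If the program is randomized, a name of $O(1)$ words travels with each call and selects its private random bits from the shared randomness.

At the end, all players report to one of them whether they hold $\langle0;1\rangle$, and that player transmits the answer. Altogether, each player handles $O(RB\log n)$ bits. Since $N\log n=\Theta(n)$, the bounds on cost and load follow.
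\end{proof}

\subsection{The Lower Bound for $\ENP$}\label{sec:lb}
Let $U$ be the language of Theorem~\ref{thm:zak}, and apply Theorem~\ref{thm:pcp} to it. For $\nu\ge2$ with $1^\nu\in U$, let $\pi_\nu$ be the lexicographically first $\pi$ that satisfies $F$ for all $z$. To define our language $L$, append infinitely many zeros to the input and read the result as $1^\nu0\,\alpha\cdots$ with $\alpha\in\{0,1\}^r$. The input belongs to $L$ if $\pi_\nu$ is defined and $\pi_\nu(\alpha)=1$.

Prefix search with an $\mathcal{NP}$ oracle finds $\pi_\nu$ in time $2^{O(\nu)}$, so $L\in\ENP$. Appending zeros to an input does not change its membership in $L$.

\begin{theorem}\label{thm:prot}
For all $\varepsilon,a>0$ there is a $\kappa>0$ such that no family of randomized protocols decides $L$, for all large $n$, with load at most $n^{1-\varepsilon}$, error at most $n^{-a}$, and cost at most $\kappa n\lambda(n)$.
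\end{theorem}

\begin{proof}
Suppose that such protocols exist. We show that $U\in\NTIME(2^{\nu/2})$ if $\kappa$ is small enough.

Let $\nu$ be large and $n=4\nu$. The number $\ell$ of clauses of $F$ is polynomial in $\nu$. Taking the majority of $A$ independent runs reduces the error to at most $1/(12\ell)$, for a constant $A$ that depends only on $a$. The resulting protocol has cost at most $2A\kappa n\lambda(n)$ and load at most $n^{1-\varepsilon/2}$.

On input $1^\nu$, we guess the schedule and the tables of a deterministic protocol with this cost and load. This takes $2^{o(\nu)}$ bits. Let $\pi'(\alpha)$ be its output on $1^\nu0\,\alpha\,0\cdots0$. A \emph{violation} is a pair consisting of a string $z$ and a clause of $F$ that is false under $\pi'(q_1(z)),\dots,\pi'(q_t(z))$. We count the violations and accept if there are at most $2^r/4$.

If $1^\nu\notin U$, then every guess has at least $2^r/2$ violations. If $1^\nu\in U$, draw the deterministic protocol from the randomized one. A violation requires $\pi'$ to differ from $\pi_\nu$ at one of at most three given points. The expected number of violations is thus at most $2^r\ell\cdot3/(12\ell)=2^r/4$, and some guess is accepted.

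We count the violations of each clause separately. Take one copy of the constraint system of the protocol for each literal of the clause. Replace the input variables of each copy by the appropriate constants and literals of $z$, as the first property in Theorem~\ref{thm:pcp} allows. Add a constraint stating that the outputs falsify the clause, and a trivial constraint on each bit of $z$. The solutions correspond exactly to the violations of this clause.

The system has size at most $W=\lceil13A\kappa n\lambda(n)\rceil$. For large $\nu$ we have $W\ge n$, so all arities are at most $W^{1-\varepsilon/2}$. By Theorem~\ref{thm:count}, counting takes time $2^{O(A\kappa\nu)}$, where the hidden constant depends only on $\varepsilon$. For small $\kappa$, the total time is at most $2^{\nu/2}$. This contradicts Theorem~\ref{thm:zak}.
\end{proof}

Our main result follows by combining this bound with the simulation.

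\begin{theorem}\label{thm:mr}
Fix $0<\varepsilon<1$. Let a MapReduce program decide $L$ on packed inputs with $R$ rounds, total memory $M$, local memory $O(N^{1-\varepsilon})$, and polynomially small error. Then there is a constant $c>0$ such that
\[
R\cdot M\ge c\,N\,\frac{\sqrt{\log N}}{\log\log N}
\]
for infinitely many input lengths. In particular, a total memory of $O(N)$ words forces $\Omega(\lambda(N))$ rounds on infinitely many input lengths.
\end{theorem}

\begin{proof}
Otherwise, for every $c>0$, Lemma~\ref{lem:sim} gives protocols of cost $O(cn\lambda(n))$ and load at most $n^{1-\varepsilon/5}$ for all large $n$. For small $c$, this contradicts Theorem~\ref{thm:prot}.
\end{proof}

In the \emph{congested clique}, each of $v$ vertices knows the labels of its incident edges and has unlimited memory and computational power. In each round it sends a separate message to every other vertex. The length of a message is the \emph{bandwidth}. At the end, a designated vertex outputs the answer.

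\begin{corollary}\label{cor:clique}
Let $b=1$ or $b=\lceil\log v\rceil$. Label every edge of the clique with $b$ bits, and let the bandwidth be $O(b)$. Deciding with polynomially small error whether the concatenated labels belong to $L$ requires $\Omega(\lambda(v))$ rounds for infinitely many $v$.
\end{corollary}

\begin{proof}
Suppose that $o(\lambda(v))$ rounds suffice. Given $n$, choose the least $v$ with $b\binom v2\ge n$, and pad the input with zeros. Then $bv^2=O(n)$. Let the vertices be the players, and let each label be held by one endpoint, which first sends it to the other. We obtain protocols of cost $o(n\lambda(n))$ and load $O(bv\lambda(v))\le n^{2/3}$, contradicting Theorem~\ref{thm:prot}.
\end{proof}

\subsection{A Conditional Lower Bound for $\NC^1$}\label{sec:nc}
Let $f$ be a length-preserving function on binary strings, and let $G_f=\{x\,f(x)\mid x\in\{0,1\}^*\}$ be its graph. We call $f$ \emph{exponentially hard to invert} if, for some $c>0$ and infinitely many $n$, no circuit of size $2^{cn}$ finds a preimage of every $y\in f(\{0,1\}^n)$. This is a worst-case requirement, met by every one-way function with exponential security against circuits. Theorem~\ref{thm:count} does not exclude such an $f$ with $G_f\in\NC^1$, since the circuits for $G_f$ may have any polynomial size.

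\begin{theorem}\label{thm:nc}
Let $f$ be exponentially hard to invert, and fix $0<\varepsilon<1$. No deterministic MapReduce program with local memory $O(N^{1-\varepsilon})$ decides $G_f$ on packed inputs with $RM=o(N\lambda(N))$. Hence, if there is such an $f$ with $G_f\in\NC^1$, then $\NC^1\not\subseteq\DMRC^0$ at $\varepsilon=1/2$ when $N$ is the number of input words.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sim}, such a program gives a protocol for inputs $xy$ of length $2n$ with cost $o(n\lambda(n))$ and load at most $(2n)^{1-\varepsilon/5}$. Its constraint system can be written down in $2^{o(n)}$ bits. Fix $y$ and a prefix of $x$ in this system. By Theorem~\ref{thm:count}, we can count the preimages of $y$ with this prefix in time $2^{o(n)}$. A preimage is found with $n$ such counts. With the constraint system hard-wired, this yields inverting circuits of size $2^{o(n)}$, a contradiction.
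\end{proof}

\section{Conclusion and Research Opportunities}\label{sec:concl}
We have shown that a language in $\ENP$ needs $\Omega(\sqrt{\log N}/\log\log N)$ MapReduce rounds on infinitely many input lengths. The bound assumes packed inputs, linear total memory, local memory $O(N^{1-\varepsilon})$, and polynomially small error, but nothing about the local computations. It rests on a simulation in the direction opposite to that of Frei and Wada: a program with few rounds becomes a small constraint system, whose solutions can be counted in subexponential time.

The most important open problem is an unconditional bound for a language in $\mathcal P$ or $\mathcal{NP}$. A second one is to replace $\lambda(N)$ by a function that grows faster than $\log N$. This would cover inputs with one bit per key-value pair, as well as unlabeled graphs in the congested clique with logarithmic bandwidth. By repetition, it would also cover programs with constant error. Finally, our results do not say whether constantly many rounds are weaker than polylogarithmically many, and they leave open Frei and Wada's question about the higher levels of $\NC$ at $\varepsilon=1/2$ in their own convention.

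\end{document}
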